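# Certification under Representation Repair: A Linear Program for Three Environments, Undecidability for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss needed to certify a representation when the agent may also repair it. There are finitely many environments and finitely many observed regimes. A repair changes the regime with known, environment-independent probabilities, and may change the available tests, their losses, and the adequacy label. Under positive losses, full support, and identifiability in every regime, the optimal loss is $(C+o(1))\log(1/\delta)$. For a fixed representation, Huang (2026) showed that $C$ is the value of a covering linear program, and left open whether a finite description survives regime changes. With at most three environments, we give a linear program of polynomial size. With four, it is undecidable whether $C=6/\log 3$, even for unit losses and labels that never move. In an explicit twelve-regime instance, the optimal audit rate is a rescaled Cantor function of the audit price. This rules out every finite-dimensional sup–inf formula built from arithmetic, exponentials, and logarithms. Simultaneous optimality under hidden losses is also undecidable, with five environments of which two are indistinguishable. Loss incurred after certification is not modeled.

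## 1 Introduction

### 1.1 The question and its scope

A representation is adequate if acting on it achieves the Bayes risk of the full history. Huang (2026, Corollary 10) prices the certification of this property in a finite environment class. Under identifiability and full support, the optimal loss in environment $E_i$ is $(C_i+o(1))\log(1/\delta)$, where

$$
C_i=\min_{n\ge0}\Big\{\sum_a g_i(a)n_a:\ \sum_a n_a\,d(K_i^a\|K_j^a)\ge1\ \text{ for all } j\in\mathrm{Alt}(i)\Big\}. \tag{1}
$$

Here $g_i(a)$ is the loss of action $a$, $K_i^a$ is its channel, $d$ is the KL divergence, and $\mathrm{Alt}(i)$ lists the environments with the opposite label.

Section 5 of that paper leaves open representation repair and changing audit menus. It also asks whether a finite characterization like (1) survives once the policy can change the regime. We answer this for loss accumulated up to stopping, in a deliberately mild extension of the model: regimes are observed, repairs carry no information, and certification is possible in every regime.

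### 1.2 Results and their status

Results A–C assume positive losses, full support, and identifiability in every regime.

**A. Three environments.** The first-order constant exists and is given by a covering recursion (Theorem 2, proved with standard tools). With at most three environments, the recursion reduces to one linear program of polynomial size, even if repair moves the label (Theorem 3).

**B. Four environments.** It is undecidable whether the constant equals $6/\log3$. The question is PSPACE-hard when no regime can be revisited (Theorem 4). The undecidability concerns exact comparison: these constants can be approximated to any accuracy. When the number of environments is part of the input, constant-factor approximation is PSPACE-hard.

**C. No finite formula.** The value of (1) is piecewise linear in the audit price. With repair and four environments, its derivative can be a rescaled Cantor function (Theorem 5).

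**D. Compatibility.** Huang's Theorem 12 uses finitely many linear programs to decide whether one policy family is optimal for indistinguishable environments with different positive losses. With repair and five environments, this question is undecidable (Theorem 6).

One mechanism explains these results. The certifier must collect $\log(1/\delta)$ nats against each alternative, so its state includes a vector of missing evidence. Before attempting a repair that may fail permanently, it adjusts this vector to suit the fallback. With two alternatives, only finitely many directions of the vector matter. With three, the direction can store a real number, and successive adjustments can compute with it.

### 1.3 Relation to the closest theory

Fixed-confidence constants are finite optimization problems for memoryless experiments (Chernoff, 1959) and for controlled Markov observations with positive transition probabilities (Nitinawarat and Veeravalli, 2015). The closest hardness result we know is that of Boone and Maillard (2025). They show that the instance-dependent regret lower bound for communicating Markov decision processes is $\Sigma_2^{\mathrm P}$-hard. Our instances are not communicating, and Section 2.4 shows that this is essential in our model.

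### 1.4 Organization

Section 2 gives the model, the main theorems, and their boundaries. Section 3 treats three environments and Section 4 treats four. Section 5 constructs the Cantor instance, and Section 6 treats compatibility. Section 7 discusses earlier work. Appendices A and B prove Theorem 2.

## 2 The Repair Model and Main Theorems

### 2.1 Model M2: certification under a changing representation

**(M2.1) Environments and regimes.** The environments are $E_0,\dots,E_{K-1}$, with $K\ge2$. The regimes form a finite set $\mathcal S$ with initial element $s_0$. Regime $s$ has a representation $f_s$, and $\Theta_i(s)\in\{0,1\}$ records whether $f_s$ is adequate in $E_i$. The certifier knows the model, sees the current regime $S_t$, and retains its transcript. It does not know $i$.

**(M2.2) Tests.** Regime $s$ offers a finite nonempty set $\mathcal A_s$ of tests. Given the past, test $a$ returns an observation with law $K_i^a$ on a finite alphabet and leaves the regime unchanged.

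**(M2.3) Repairs.** Regime $s$ offers a finite set $\mathcal B_s$ of repairs. Given the past, repair $b$ draws the next regime from a law $P^b$ that does not depend on $i$. A regime without repairs is *frozen*. The *repair graph* has an edge $s\to s'$ if $P^b(s')>0$ for some $b\in\mathcal B_s$.

**(M2.4) Correctness and loss.** A possibly randomized policy chooses actions $A_t$, a stopping time $\tau$, and an answer $\hat\Theta$. It is *$\delta$-correct* if, for every $i$, it stops almost surely and $\mathbb P_i(\hat\Theta\ne\Theta_i(S_\tau))\le\delta$. Each action has an unobserved loss $g_i(\cdot)$. Put

$$
R(\pi,E_i)=\mathbb E_i\sum_{t\le\tau}g_i(A_t),\qquad L=\log(1/\delta),
$$

and let $R^*_\delta(E_i)$ be the infimum over $\delta$-correct policies.

**Assumptions.**

- **(A1)** All losses are finite and positive.
- **(A2)** All test channels have full support.
- **(A3)** In every regime, each pair of environments has different channels under some test.

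### 2.2 The certification complexity

Fix $i$. Put $d_a=(d(K_i^a\|K_j^a))_{j\ne i}$ and $\mathrm{Alt}_s(i)=\{j:\Theta_j(s)\ne\Theta_i(s)\}$. For a vector $y\in\mathbb R^{K-1}$ of missing evidence, the cost of finishing in regime $s$ is

$$
\Phi_s(y)=\min_{n\in\mathbb R_+^{\mathcal A_s}}\Big\{g_i\cdot n:\ \sum_a n_ad_{a,j}\ge y_j\ \text{ for all } j\in\mathrm{Alt}_s(i)\Big\}. \tag{2}
$$

Set $V^0_s=\Phi_s$ and

$$
V_s^{m+1}(y)=\min\Big\{\Phi_s(y),\ \min_{b\in\mathcal B_s,\ n\in\mathbb R_+^{\mathcal A_s}}\Big[g_i\cdot n+\sum_{s'}P^b(s')\,V^m_{s'}\Big(y-\sum_an_ad_a\Big)\Big]\Big\}. \tag{3}
$$

Unrolling (3) gives a *plan*: a finite tree in which each node buys tests and then either stops or repairs. The value $V^m$ is the least expected test cost over plans with at most $m$ repairs. It is the minimum of finitely many linear programs, one for each tree of repair choices. Define

$$
V_s=\lim_{m\to\infty}V_s^m,\qquad C_i=V_{s_0}(\mathbf 1),\qquad M=\max_s\Phi_s(\mathbf 1). \tag{4}
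$$

**Lemma 1.** *Under (A1)–(A3), $V^m_s$ decreases in $m$. Each $V_s^m$ and $V_s$ is nonnegative, nondecreasing, positively homogeneous, $M$-Lipschitz in the sup norm, and a function of $y^+$ only. The limit $V$ is a fixed point of (3), with all minima attained. For $a\in\mathcal A_s$, $b\in\mathcal B_s$, and $t\ge0$,*

$$
V_s(y)\le t\,g_i(a)+V_s(y-td_a),\qquad V_s(y)\le\sum_{s'}P^b(s')V_{s'}(y). \tag{5}
$$

*Proof.* The function $\Phi_s$ is finite by (A3) and has the listed properties. Its Lipschitz bound follows from monotonicity and subadditivity. The recursion preserves these properties and preserves order, and $V^1\le V^0$. A decreasing limit commutes with the infimum over $(b,n)$, so $V$ is a fixed point. Continuity and positive losses give attainment.

For the first inequality in (5), add $t$ units of $a$ to a minimizer at $y-td_a$. For the second, take $n=0$. ∎

### 2.3 Main results

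**Theorem 2 (First-order loss).** *Under (A1)–(A3), $R^*_\delta(E_i)/L\to C_i$ as $\delta\to0$ for every $i$. One family of $\delta$-correct policies attains all these limits.*

**Theorem 3 (Three environments).** *Assume (A1)–(A3) and $K\le3$. Put $A=\sum_s|\mathcal A_s|$ and $B=\sum_s|\mathcal B_s|$. Then $C_i$ is the value of the linear program (8) below, which has at most $|\mathcal S|(A+3)$ variables and $(|\mathcal S|+B)(A+3)^3$ constraints.*

**Theorem 4 (Hardness).** *Consider instances satisfying (A1)–(A3) with rational probabilities, all losses equal to one, and labels independent of the regime.*

*(a) For $K=4$, it is undecidable whether $C_0=6/\log3$ or $C_0>6/\log3$. This holds for one fixed repair graph, a six-letter alphabet, and at most two tests per regime.*

*(b) For $K=4$ and acyclic repair graphs, the same question is PSPACE-hard.*

*(c) If $K$ is part of the input, approximating $C_0$ within any constant factor is PSPACE-hard, even for acyclic repair graphs.*

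**Theorem 5 (A Cantor frontier).** *Let $\kappa$ be the Cantor function. There is an instance satisfying (A1)–(A3), with four environments, twelve regimes, and environment-independent losses, with the following property. If one test, the audit, is given the price $1-c/150$ with $c\in[0,1]$, then*

$$
C_0(c)=\frac{2}{\log3}\Big(3-\frac1{200}\int_0^c\kappa(u)\,du\Big). \tag{6}
$$

*For $0<c<1$, every policy family attaining $C_0(c)$ satisfies*

$$
\frac{\mathbb E_0[\text{number of audits}]}{L}\longrightarrow\frac{3\kappa(c)}{2\log3}.
$$

*The function $C_0(\cdot)$ is not definable in $(\mathbb R,+,\cdot,<,\exp)$.*

The last statement excludes any formula with finitely many suprema and infima over real variables whose objective and constraints use arithmetic, exponentials, and logarithms.

### 2.4 Boundary behavior

Theorems 4(a) and 5 use repairs that are irreversible, random, and repeatable. Removing any one of these features restores a finite formula for every $K$.

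**B1: reversible repair.** Suppose the repair graph is strongly connected. By (5), all successors of a regime maximizing $V_s(y)$ also maximize it. Hence $V_s(y)$ does not depend on $s$, and the first inequality in (5) applies to every test of the model. It follows that $C_i$ is at most the minimum over $s$ of (1), with all tests pooled and alternatives $\mathrm{Alt}_s(i)$. Equality holds because every path of a plan is feasible for one of these programs.

**B2: deterministic repair.** A plan is now a walk. Its optimal cost is the value of (1) with the tests of the visited regimes and the labels of the last regime. There are finitely many such programs.

**B3: no return.** If the repair graph is acyclic, then $V=V^{|\mathcal S|}$.

## 3 Three Environments: A Linear Program on Rays

*Proof of Theorem 3.* Take $K=3$. For $K=2$, repeat the single coordinate of every vector.

Let $\mathcal D$ contain one representative of each direction among $e_1,e_2,\mathbf 1$, and the nonzero vectors $d_a$ of all regimes, with $\mathbf 1\in\mathcal D$. A *sector* is the cone spanned by two angularly consecutive members of $\mathcal D$. Let $\Psi_s$ be (2) with both coordinates constrained, so that $\Psi_s\ge\Phi_s$.

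By duality, $\Phi_s$ and $\Psi_s$ are support functions of polygons whose edges are orthogonal to members of $\mathcal D$. Both are therefore linear on each sector.

*Step 1 (concavity on sectors).* We show by induction that every $V_s^m$ is concave on each sector. This holds for $m=0$. Assume it for $m$, and put $\bar V_b=\sum_{s'}P^b(s')V^m_{s'}$. For $y\ge0$,

$$
\min_n\Big[g_i\cdot n+\bar V_b\Big(y-\sum_an_ad_a\Big)\Big]=\min_{0\le z\le y}\big[\Psi_s(y-z)+\bar V_b(z)\big].
$$

For one inequality, take $z=(y-\sum_an_ad_a)^+$. For the other, take an optimal cover of $y-z$ and use monotonicity.

The box $[0,y]$ is covered by the polygons $\{z:z\in\sigma,\ y-z\in\sigma'\}$, where $\sigma,\sigma'$ are sectors. On each polygon the objective is concave, so it is minimized at a vertex. At a vertex, two independent constraints are tight. Thus $z=0$, or $z=y$, or $z=\alpha r'$ and $y-z=\beta r''$ for distinct $r',r''\in\mathcal D$. The choice $z=0$ costs at least $\Phi_s(y)$. Consequently,

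$$
V_s^{m+1}(y)=\min\big\{\Phi_s(y),\ \bar V_b(y),\ \alpha\bar V_b(r')+\beta\Psi_s(r'')\big\}. \tag{7}
$$

The minimum runs over $b\in\mathcal B_s$ and over all decompositions $y=\alpha r'+\beta r''$ with $\alpha,\beta\ge0$ and distinct $r',r''\in\mathcal D$.

In the interior of a sector, the admissible pairs $(r',r'')$ do not change, and $\alpha,\beta$ are linear in $y$. Hence (7) is a minimum of concave functions there. Continuity extends concavity to the closed sector.

*Step 2 (the program).* For $y\in\mathcal D$, equation (7) refers only to values on $\mathcal D$. Its middle term is the case $\alpha=1$, $\beta=0$. Consider

$$
\begin{aligned}
\text{maximize}\quad&u(s_0,\mathbf 1)\\
\text{subject to}\quad&u(s,r)\le\Phi_s(r),\\
&u(s,r)\le\alpha\sum_{s'}P^b(s')\,u(s',r')+\beta\,\Psi_s(r''),
\end{aligned} \tag{8}
$$

with constraints for all $s$, all $r\in\mathcal D$, all $b\in\mathcal B_s$, and all decompositions $r=\alpha r'+\beta r''$ as above.

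By (7) and induction, every feasible $u$ satisfies $u(s,r)\le V^m_s(r)$ for all $m$. Letting $m\to\infty$ in (7) shows that $u(s,r)=V_s(r)$ is feasible. The value of (8) is therefore $C_i$. ∎

## 4 Four Environments: Missing Evidence as a Register

### 4.1 Probe instances and waste

Let $\Theta_0=1$ and $\Theta_1=\Theta_2=\Theta_3=0$ in every regime. For a probability vector $p\in\mathbb R^3$, the *probe* $p$ is the following test. It draws a site $k\in\{1,2,3\}$ with probability $(1+p_k)/4$ and reports $k$ together with a bit. The bit is Bernoulli$(3/4)$ if the environment is $E_k$, and Bernoulli$(1/4)$ otherwise. Every probe has full support and separates all four environments.

We analyze $E_0$. The divergence vector of probe $p$ is $d_*Up$, where

$$
d_*=\tfrac12\log3,\qquad U=\tfrac14(\mathrm{Id}+\mathbf 1\mathbf 1^{\top}),\qquad U^{-1}=4\,\mathrm{Id}-\mathbf 1\mathbf 1^{\top}.
$$

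The matrix $U$ is doubly stochastic, and $\|Uv\|_1\ge\|v\|_1/5$ for all $v$.

Write the loss of probe $p$ as $1+\gamma_p$, and call $\gamma_p$ its *surcharge*. Repairs cost one. For $x\in\mathbb R^3$, define the *waste*

$$
W_s(x)=V_s(d_*Ux)-\mathbf 1\cdot x,\qquad\text{so that}\qquad C_0=\frac{3+W_{s_0}(\mathbf 1)}{d_*}.
$$

Define $W^m$ from $V^m$ in the same way. For a purchase $n$, put $x'=\sum_pn_pp$. Then (2) and (3) become

$$
W_s^0(x)=\min_n\big\{\gamma\cdot n+\|U(x'-x)\|_1:\ U(x'-x)\ge0\big\}, \tag{9}
$$

$$
W^{m+1}_s(x)=\min\Big\{W_s^0(x),\ \min_{b,n}\Big[\gamma\cdot n+\sum_{s'}P^b(s')W^m_{s'}(x-x')\Big]\Big\}. \tag{10}
$$

Without surcharges, $W\ge0$. In that case $W_s^0(x)=0$ exactly when $x$ lies in the cone generated by the probes of $s$.

### 4.2 Simulating a register game

A *register game* has finitely many locations and a register $z\in[0,1]$, initially zero. Some locations are accepting and end the play. Every other location has a finite list of instructions $\iota=(I,h,N)$, where:

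- $I\subseteq[0,1]$ is a closed rational interval, possibly a point;
- $h:I\to[0,1]$ is a rational affine map;
- $N$ is a nonempty set of locations.

The player chooses an instruction with $z\in I$. The register becomes $h(z)$, and an opponent chooses the next location from $N$. The player loses if stuck at a non-accepting location, and wins otherwise.

We encode $z$ by $\xi(z)=(1,\,1-z/4,\,1-z/2)$, so that $\xi(0)=\mathbf 1$. An instruction changes $\xi(z)$ into $\frac12\xi(h(z))$ one coordinate at a time:

$$
\begin{aligned}
\xi^\iota_1(z)&=\big(\tfrac12,\ 1-\tfrac z4,\ 1-\tfrac z2\big),\\
\xi^\iota_2(z)&=\big(\tfrac12,\ \tfrac12-\tfrac{h(z)}8,\ 1-\tfrac z2\big),\\
\xi^\iota_3(z)&=\big(\tfrac12,\ \tfrac12-\tfrac{h(z)}8,\ \tfrac12-\tfrac{h(z)}4\big).
\end{aligned} \tag{11}
$$

All these vectors are positive, and step $k$ subtracts a nonnegative multiple of $e_k$. Put

$$
Q_k^\iota=\{\lambda\xi_k^\iota(z):\lambda\ge0,\ z\in I\}.
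$$

Since $\xi_k^\iota$ is affine, this cone is generated by its values at the endpoints of $I$.

**The instance.** There are no surcharges. The regimes are as follows.

1. Each non-accepting location $q$ is a regime with the single probe $e_1$. For each instruction $\iota$ at $q$, this regime is also called $(\iota,1)$.
2. Each instruction has regimes $(\iota,2)$ and $(\iota,3)$, with the single probes $e_2$ and $e_3$ respectively.
3. For $k=1,2,3$, there is a frozen regime $\mathrm{fail}(\iota,k)$. Its probes are the normalized generators of $Q_k^\iota$.
4. Each accepting location is a frozen regime whose probes are $\xi(0)$ and $\xi(1)$, normalized.

For each pair $(\iota,k)$, regime $(\iota,k)$ has one repair. It succeeds with probability $\rho_k$, where

$$
(\rho_1,\rho_2,\rho_3)=(3/4,\ 2/3,\ 2/3).
$$

Failure leads to $\mathrm{fail}(\iota,k)$. Success leads to $(\iota,k+1)$ if $k<3$, and to a uniform location in $N$ if $k=3$. The initial regime is the initial location.

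**Lemma (Simulation).** *For $z\in[0,1]$, $W_q(\xi(z))=0$ if and only if the player wins from $(q,z)$. In particular, $C_0\ge6/\log3$, with equality exactly when the player wins the game.*

*Proof.* Let $\mu$ be the supremum of $W_q(\xi(z))$ over winning positions. It is finite by Lemma 1, and accepting positions contribute zero. At any other winning position, choose an instruction all of whose successors are winning, and make the three purchases in (11). Every failure has zero waste. All three repairs succeed with probability $1/3$, and the vector is then $\frac12\xi(h(z))$. Homogeneity gives $\mu\le\mu/6$, so $\mu=0$.

Conversely, suppose $q$ is non-accepting and $W_q(\xi(z))=0$. Stopping has positive waste, because $\xi(z)$ is not a multiple of $e_1$. By attainment, there are an instruction $\iota$ and a vector $x=\xi(z)-ne_1$ such that both outcomes of the repair have zero waste.

Zero waste after failure gives $x=\lambda\xi_1^\iota(z')$ with $z'\in I$. Coordinates 2 and 3 have not changed, and

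$$
2x_2-x_3=\lambda,\qquad 4(x_2-x_3)=\lambda z'.
$$

Hence $\lambda=1$ and $z'=z$. The instruction is legal, and $W_{(\iota,2)}(\xi_1^\iota(z))=0$.

Apply the same argument at $(\iota,2)$. The new vector is $\lambda\xi_2^\iota(z')$. Its unchanged coordinates 1 and 3 force $\lambda=1$ and $z'=z$.

At $(\iota,3)$, the new vector is $\lambda\xi_3^\iota(z')$. Its unchanged coordinates 1 and 2 force $\lambda=1$ and $h(z')=h(z)$. The vector is therefore $\frac12\xi(h(z))$, and $W_{q'}(\xi(h(z)))=0$ for every $q'\in N$.

Thus the player can always remain among the zero-waste positions, and is never stuck. ∎

### 4.3 Proof of Theorem 4

**(a)** There is a fixed two-counter machine for which halting from the counter values $(n,0)$ is undecidable (Minsky, 1967). Its commands either increment a counter, or test it for zero and decrement it if it is positive.

Store the counters as $z=2^{-c_1}3^{-c_2}$. For nonempty $\Pi\subseteq\{2,3\}$, introduce a checking location $T_\Pi$ with the instructions

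$$
(\{1\},\ z,\ \{\text{accept}\})\qquad\text{and}\qquad([0,1/p],\ pz,\ \{T_\Pi\}),\quad p\in\Pi.
$$

From $z>0$, the player cannot stay at $T_\Pi$ forever, since $z$ at least doubles each time. The player therefore wins there exactly when $1/z$ is a positive integer with all prime factors in $\Pi$.

The initial instruction has $I=\{0\}$, sets $z=2^{-n}$, and moves to the first command. Each command is a location. Let $p$ be the prime of the counter it addresses, and $p'$ the other prime.

- An increment followed by command $q'$ becomes $([0,1],\,z/p,\,\{q'\})$.
- A zero test with continuations $q'$ (zero) and $q''$ (positive) becomes the two instructions $([0,1],\,z,\,\{q',T_{\{p'\}}\})$ and $([0,1/p],\,pz,\,\{q'',T_{\{2,3\}}\})$.
- The halting command has no instruction.

At a zero test, the truthful instruction is legal and wins at its checker. The other instruction is illegal or loses at its checker. The player therefore wins exactly when the machine runs forever, and the simulation lemma proves (a). Only two probes depend on $n$.

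**(b)** In a subset-sum game, the opponent and the player alternately choose one number from each of a list of pairs of natural numbers written in binary. The player wins if the total equals a target $T$. Deciding the winner is PSPACE-complete (Fearnley and Jurdziński, 2013, Lemma 2).

Let $\Sigma$ be $1+T$ plus the sum of all listed numbers. Adding a number $a$ is an instruction with $I=[0,1-a/\Sigma]$ and $h(z)=z+a/\Sigma$. A choice of the player is a location with two identity instructions. A choice of the opponent is one identity instruction with two successors. The last instruction has $I=\{T/\Sigma\}$ and leads to acceptance. The resulting instance is acyclic and has polynomial size.

**(c)** Take a quantified CNF formula with $n$ variables and $m$ clauses. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer, 1973). Use one adequate environment $E_0$ and one inadequate environment per clause. Put $\eta=4^{-n}/(2n)$.

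For a set $T$ of clauses, test $a_T$ reports a uniform clause $k$, followed by a bit or a blank. The bit appears with probability $1/2$ if $k\in T$, and with probability $\eta$ otherwise. Its law is as for a probe.

The initial regime has the test $a_\varnothing$. Each literal has a regime with the test $a_T$, where $T$ is the set of clauses containing that literal. Repairs visit the variables in order. An existential variable offers two deterministic repairs, one per literal. A universal variable offers one repair that picks a literal uniformly.

If the formula is true, follow a winning strategy and buy $2m/d_*$ units in each literal regime visited. This gives $C_0\le2nm/d_*$.

If it is false, then under any plan, with probability at least $2^{-n}$, some clause contains no visited literal. Covering that clause takes at least $m/(\eta d_*)$ units. Hence $C_0\ge2^n\cdot2nm/d_*$. ∎

**Remark (approximation).** In the instances of Section 4.2, every repair freezes the regime with probability at least $1/4$. In frozen regimes $V^m=V$. Using a minimizer for $V$ in (3) shows that $\sup_{s,\,y\le\mathbf 1}(V_s^m(y)-V_s(y))$ shrinks by a factor $3/4$ at each step. Hence $0\le V^m_{s_0}(\mathbf 1)-C_0\le M(3/4)^m$.

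**Remark (a task behind the instance).** Let each round draw a fresh history with independent components: a uniform index from a large finite set, the three site bits, and a fair bit $Z$. Every rational probe is then a deterministic six-valued representation of this history.

The task is to guess $Z$. In $E_0$ the loss is always one. Elsewhere it is two for a wrong guess and zero for a right one. Each representation has expected loss one everywhere and is adequate exactly in $E_0$.

A frozen regime with two probes can be split into two regimes joined by deterministic repairs. By the argument of B1, this leaves $V$ unchanged. Undecidability therefore holds for a certifier that observes the history only through its current representation.

## 5 A Cantor Frontier in the Audit Price

*Proof of Theorem 5.* Put $\epsilon=1/200$, $\Lambda(c)=\int_0^c\kappa$, and

$$
\hat F(\lambda,\mu)=\max_{0\le c\le1}\big(c\mu-\Lambda(c)\lambda\big),\qquad F(z)=\hat F(1,z).
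$$

*Step 1 (self-similarity).* The defining identities of $\kappa$ give

$$
\Lambda(c/3)=\frac{\Lambda(c)}6,\qquad \Lambda\Big(\frac{2+c}3\Big)=\frac14+\frac c6+\frac{\Lambda(c)}6 .
$$

For $z\in[0,1]$, the maximum defining $F(z)$ is attained wherever $\kappa(c)=z$. Such a point lies in $[0,1/3]$ if $z\le1/2$, and in $[2/3,1]$ if $z\ge1/2$. Substituting gives, for $\iota\in\{0,1\}$ and $z\in I_\iota=[\iota/2,(\iota+1)/2]$,

$$
F(z)=r_\iota(z)+\tfrac16F(2z-\iota),\qquad r_0(z)=0,\quad r_1(z)=\tfrac23z-\tfrac14. \tag{12}
$$

*Step 2 (the instance).* Apply Section 4.2 to the game with one location $q$ and the two instructions $(I_\iota,\,2z-\iota,\,\{q\})$. This gives five non-frozen and six frozen regimes.

In $\mathrm{fail}(1,1)$, give the probe in direction $\xi_1^1(z)$, for $z\in\{1/2,1\}$, the surcharge $4\epsilon r_1(z)/\|\xi_1^1(z)\|_1$. Buying $x\in Q^\iota_k$ in $\mathrm{fail}(\iota,k)$ then carries the total surcharge $\epsilon\sigma_k^\iota(x)$, where

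$$
\sigma_1^\iota(\lambda\xi_1^\iota(z))=4\lambda r_\iota(z),\qquad\sigma_2^\iota=\sigma_3^\iota=0.
$$

Add an initial regime $s_0$ with a deterministic repair to $q$. Its only test, the audit, is the probe $(0,\frac13,\frac23)$ with surcharge $-c/150$.

*Step 3 (lower bound on the waste).* Define

$$
\begin{aligned}
G_1(x)=G_4(x)&=\hat F(2x_2-x_3,\ 4x_2-4x_3),\\
G_2(x)&=\tfrac29\hat F(2x_1,\ (8-2\iota)x_1-4x_3),\\
G_3(x)&=\tfrac13\hat F(2x_1,\ 8x_1-8x_2).
\end{aligned}
$$

Only $G_2$ depends on $\iota$. For $k\le3$, the function $G_k$ does not depend on $x_k$ and vanishes at zero. It is $4$-Lipschitz in $\ell_1$, since $0\le\Lambda\le1/2$.

Write $h=2z-\iota$. Direct substitution gives the following values.

| $k$ | $G_k(\lambda\xi_k^\iota(z))$ | $G_{k+1}(\lambda\xi_k^\iota(z))$ |
|---|---|---|
| 1 | $\lambda F(z)$ | $\frac29\lambda F(h)$ |
| 2 | $\frac29\lambda F(h)$ | $\frac13\lambda F(h)$ |
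| 3 | $\frac13\lambda F(h)$ | $\frac12\lambda F(h)$ |

Together with (12), these values show that

$$
G_k=(1-\rho_k)\sigma_k^\iota+\rho_kG_{k+1}\quad\text{on }Q_k^\iota. \tag{13}
$$

We prove by induction on $m$ that $W^m_{(\iota,k)}\ge\epsilon G_k$ on all of $\mathbb R^3$.

Stopping in $(\iota,k)$ buys some $x'\in\mathbb R_+e_k$, and $G_k(x')=0$. By (9), its waste is at least $\|x-x'\|_1/5\ge\epsilon G_k(x)$. This also proves the case $m=0$.

For a repair, the preceding purchase does not change $G_k$, so let $x$ be the vector after that purchase. Let $x'\in Q_k^\iota$ be an optimal purchase after failure, and put $\Delta=\|x-x'\|_1$. By (9) and the induction hypothesis, the waste is at least

$$
\begin{aligned}
(1-\rho_k)\big(\epsilon\sigma_k^\iota(x')+\Delta/5\big)+\rho_k\epsilon G_{k+1}(x)
&\ge\epsilon G_k(x')+\big(\tfrac1{20}-4\epsilon\big)\Delta\\
&\ge\epsilon G_k(x)+\big(\tfrac1{20}-8\epsilon\big)\Delta\\
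&\ge\epsilon G_k(x).
\end{aligned}
$$

The first inequality uses (13) and $1-\rho_k\ge1/4$. This completes the induction. In particular, $W_q(\xi(z))\ge\epsilon F(z)$ for every real $z$.

*Step 4 (upper bound on the waste).* For $z\in I_\iota$, the purchases (11) give

$$
W_q(\xi(z))\le\epsilon r_\iota(z)+\tfrac16W_q(\xi(2z-\iota)).
$$

By (12), the supremum of $W_q(\xi(z))-\epsilon F(z)$ over $[0,1]$ is at most one sixth of itself. Hence $W_q(\xi(z))=\epsilon F(z)$ on $[0,1]$.

*Step 5 (the audit).* Buying $3z/4$ units of the audit changes $\mathbf 1$ into $\xi(z)$, with total surcharge $-\epsilon cz$. Stopping in $s_0$ needs four units and has positive waste. Therefore

$$
W_{s_0}(\mathbf 1)=\min_{z\ge0}\big[W_q(\xi(z))-\epsilon cz\big]=-\epsilon\Lambda(c).
$$

Here we used $F(z)-cz\ge-\Lambda(c)$, with equality at $z=\kappa(c)$. This proves (6).

Now take a family attaining $C_0(c)$. Its expected number of audits divided by $L$ is bounded; let $\nu$ be a limit point. The same policies remain correct at any other price, so Theorem 2 gives

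$$
C_0(c)-(c'-c)\nu/150\ge C_0(c')\qquad\text{for all }c'\in[0,1].
$$

For $0<c<1$, differentiability forces $\nu=-150\,C_0'(c)=3\kappa(c)/(2\log3)$.

Finally, every subset of $\mathbb R$ definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals (Wilkie, 1996). If $C_0$ were definable, so would be the set of points near which it is not affine. That set is the Cantor set. ∎

## 6 Compatibility of Optimal Designs under Repair

We now allow two environments with the same channels and labels but different losses.

**Theorem 6 (Compatibility is undecidable).** *Consider rational five-environment instances with losses in $\{1,2\}$ that satisfy (A2), and satisfy (A3) except for one such pair. It is undecidable whether some family of $\delta$-correct policies has $R(\pi_\delta,E_i)=R_\delta^*(E_i)+o(L)$ for every $i$.*

*Proof.* Take an instance from Theorem 4(a) and put $v=d_*C_0$. Then $3\le v\le4$, because four units of any probe cover $d_*\mathbf 1$. Add a new initial regime with the probe $\mathbf 1/3$, of unit loss, and a deterministic repair to the old initial regime. Add a copy $E_{0'}$ of $E_0$, differing only in that the new probe costs two.

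Every policy has the same law under $E_0$ and $E_{0'}$. We may therefore apply Theorem 2 to the four-environment model with each of the loss rows $g_0$, $g_{0'}$, and $g_0+g_{0'}$.

The new probe changes $\mathbf 1$ into a multiple of itself. By homogeneity, it is optimal to use that probe for all of the evidence or for none. After multiplication by $d_*$, the three constants are

$$
\min(3,v)=3,\qquad\min(6,v)=v,\qquad\min(9,2v)=2v.
$$

A family attaining the first two must satisfy $3+v\ge2v$, so $v=3$.

Conversely, let $v=3$ and use the family of Theorem 2 for the summed row. Its losses in $E_0$ and $E_{0'}$ sum to $(6/d_*+o(1))L$, and each is at least $(3/d_*-o(1))L$. It therefore attains both constants. It also attains those of $E_1,E_2,E_3$.

Simultaneous attainment is thus equivalent to $v=3$, which is undecidable. ∎

## 7 Related Work

### 7.1 Sequential design and controlled testing

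Program (1), hidden losses, the compatibility question, and the proposal to study repair come from Huang (2026). The underlying design theory is due to Chernoff (1959), and Garivier and Kaufmann (2016) develop it for best-arm identification. Appendix A uses the usual change of measure. The pilot phase in Appendix B follows Kiefer and Sacks (1963).

Nitinawarat and Veeravalli (2015, Theorem 5.1) obtain a cost-weighted max–min constant for controlled Markov observations with positive transitions. Our hard instances are finite, observed controlled Markov models in which some transitions are impossible under every hypothesis. Theorem 5 shows that no formula of their kind extends to that class.

### 7.2 Irreversibility and computational hardness

Hu and Wei (1989) study allocation rules that cannot return to an earlier experiment. Their moves are deterministic, as in B2. Hardness of multistage stochastic optimization is established by Papadimitriou (1985) and Dyer and Stougie (2006). Theorem 4(c) adapts the standard device of letting chance play the universal quantifiers.

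Undecidability is known for planning with an evolving hidden state (Madani, Hanks and Condon, 2003). In Theorem 4(a), the only hidden quantity is a constant with four possible values.

The prime encoding of counters is Minsky's. Enforcing a faithful simulation through checking branches and an exact cost threshold is an idea from weighted timed games (Brihaye, Bruyère and Raskin, 2005; Bouyer, Brihaye and Markey, 2006).

### 7.3 Scope of the contribution

The new steps are the sector argument for two alternatives, the use of fallback cones to turn missing evidence into a register for three alternatives, and the exact solution of the Cantor instance.

## 8 Conclusion

In Model M2 under (A1)–(A3), the first-order certification loss survives repair. A linear program describes it for up to three environments. With four, there is in general neither a finite formula of the usual kind nor an algorithm for exact comparison. The label never moves in the hard instances; the difficulty comes from repeated repairs that may fail permanently.

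Theorems 2 and 3 do not cover informative repair outcomes, regimes that destroy identifiability, or loss incurred after certification. The negative results apply to any extension that contains M2.

## Appendix A. Proof of the Lower Bound (Theorem 2)

Write $\mathrm{LLR}_{ij}(t)$ for the log-likelihood ratio of $E_i$ to $E_j$ after $t$ actions. Repairs contribute zero to it.

Fix $i$ and a $\delta$-correct policy $\pi$. We may assume $R(\pi,E_i)\le C_iL$, so that $\mathbb E_i\tau=O(L)$ by (A1). Put $d_b=0$ for repairs and $D_t=\sum_{u\le t}d_{A_u}$. By (5), the process

$$
\sum_{u\le t}g_i(A_u)+V_{S_t}(L\mathbf 1-D_t)
$$

is a $\mathbb P_i$-submartingale starting at $C_iL$. Its second term lies in $[0,ML]$. Stop it at $\tau\wedge t$ and let $t\to\infty$, using monotone and bounded convergence. Since $V_s(y)\le\Phi_s(y)\le M\sum_{j\in\mathrm{Alt}_s(i)}y_j^+$, we obtain

$$
C_iL\le R(\pi,E_i)+M\sum_{j\ne i}\mathbb E_i\big[(L-D_{\tau,j})^+;\ \Theta_j(S_\tau)\ne\Theta_i(S_\tau)\big]. \tag{14}
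$$

Let $\ell_j=\mathrm{LLR}_{ij}(\tau)$ and $\Omega_j=\{\hat\Theta=\Theta_i(S_\tau)\ne\Theta_j(S_\tau)\}$. The event $\Omega_j$ is an error under $E_j$. Using $u^+\le e^u$ and changing measure,

$$
\mathbb E_i[(L-\ell_j)^+;\Omega_j]\le\mathbb E_i[e^{L-\ell_j};\Omega_j]=\mathbb P_j(\Omega_j)/\delta\le1.
$$

By (A2), $\mathrm{LLR}_{ij}(t)-D_{t,j}$ is a martingale with bounded increments. Hence

$$
\mathbb E_i|\ell_j-D_{\tau,j}|=O\big(\sqrt{\mathbb E_i\tau}\big)=O(\sqrt L).
$$

A wrong answer under $E_i$ contributes at most $\delta L$ to each expectation in (14). Therefore $R(\pi,E_i)\ge C_iL-O(\sqrt L)$, uniformly over $\delta$-correct policies. ∎

## Appendix B. The Policy and Proof of the Upper Bound (Theorem 2)

Fix $m\ge1$. For each environment, fix a plan attaining its value $V^m_{s_0}(\mathbf 1)$. The policy has three phases.

1. **Pilot.** Play each test of $s_0$ exactly $\lceil\sqrt L\rceil$ times. Let $\hat\imath$ be a maximum-likelihood environment.
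2. **Plan.** Follow the plan of $\hat\imath$, replacing each purchase $n_a$ by $\lceil(1+1/m)Ln_a\rceil$ plays.
3. **Completion.** In the regime $s$ reached, check whether some $k$ has $\mathrm{LLR}_{kj}\ge\log(K/\delta)$ for all $j\in\mathrm{Alt}_s(k)$. If so, stop and answer $\Theta_k(s)$. Otherwise play every test of $s$ once and check again.

*Correctness.* Under $E_j$, an error requires $\mathrm{LLR}_{kj}$ to reach $\log(K/\delta)$ for some $k\ne j$. Each likelihood ratio is a nonnegative martingale with mean one. The maximal inequality and a union bound give error probability at most $\delta$.

*Termination.* The first two phases use $O(L)$ actions. Under $E_i$, every $\mathrm{LLR}_{ij}$ therefore enters the third phase at a value of at least $-O(L)$. By (A2) and (A3), each round of that phase adds an independent bounded increment with positive mean. Hoeffding's inequality bounds the conditional expected duration of the phase by $O(L)$, uniformly over the earlier history.

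*Loss.* Under $E_i$, the pilot returns $i$ with probability tending to one. Given this, the second phase has expected loss $(1+1/m)L\,V^m_{s_0}(\mathbf 1)+O(1)$, where the last term covers rounding and repair losses.

Condition further on the repair outcomes, which select one of finitely many leaves. The observations of the second phase are then independent. By the law of large numbers, $\mathrm{LLR}_{ij}/L$ converges in probability to a limit of at least $1+1/m$ for every alternative $j$ at that leaf.

The third phase is therefore empty with probability tending to one, and its expected loss is $o(L)$. Thus, for every $i$,

$$
\limsup_{\delta\to0}\frac{R(\pi_\delta,E_i)}{L}\le\Big(1+\frac1m\Big)V^m_{s_0}(\mathbf 1).
$$

Letting $m$ grow sufficiently slowly as $\delta\to0$ gives one family attaining every $C_i$. ∎
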